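# A note on the monotonicity of the nonparametric R² in the bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the residual variance of a local polynomial regression on one regressor must fall, and the nonparametric R² rise, when the bandwidth is reduced. We consider bounded, symmetric, unimodal kernels that are continuous at the origin and vanish at infinity. If the residual variance is monotone for every sample, even up to a constant factor, then the kernel has tails $c|x|^{-a}$ with $0<a\le1$. Hence no density in this class qualifies. The range is sharp: for every $a\le1$ an explicit kernel is monotone up to a constant factor, for each polynomial degree. For $a\le1/6$ the same kernel is exactly monotone. Under standard conditions, the local linear R² based on any kernel with such tails converges, in general, at best at a logarithmic rate.

**Keywords** Nonparametric R-squared · residual variance · bandwidth · local polynomial estimation

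## 1 Introduction

Residuals from a kernel regression are routinely used to measure noise and goodness of fit. Doksum and Samarov (1995) use them to estimate Pearson's correlation ratio $\eta^2=V(E(y|x))/V(y)$. Martins-Filho and Yao (2006) use local linear residuals and prove the $\sqrt n$ asymptotic normality, after centering, of

$$\hat\sigma^2(h)=\frac1n\sum_{t=1}^n(y_t-\hat m_h(x_t))^2,\qquad \hat\eta^2(h)=1-\frac{\hat\sigma^2(h)}{n^{-1}\sum_{t=1}^n(y_t-\bar y)^2},$$

where $\hat m_h$ is the regression estimator with bandwidth $h$. Huang and Chen (2008) point out that these residuals give no exact analysis of variance, and they propose a different R² that has one.

The classical R² cannot decrease when a model is enlarged. The nonparametric counterpart of enlarging a model is reducing $h$, so one expects $\hat\eta^2(h)$ to rise as $h$ falls. The corresponding statement holds for smoothing splines and, more generally, for the ordered linear smoothers of Kneip (1994), whose matrices are symmetric and commute. For kernel estimators it can fail. Take the Nadaraya–Watson estimator with the uniform kernel on $[-1,1]$, and a sample in which $(x,y)$ equals $(0,0)$ once and each of $(-1,-1)$ and $(2,1)$ $k$ times. Reducing $h$ from $5/2$ to $3/2$ multiplies $\hat\sigma^2$ by $(k+1)/2$.

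It is natural to look for a better kernel, since other finite sample properties do single out familiar ones. The Gaussian kernel makes the number of modes of a density estimate monotone in $h$ (Silverman 1981). Log-concave kernels make the Nadaraya–Watson estimator preserve monotone data (Pinelis 2020). Positive definite kernels keep its eigenvalues in $[0,1]$ (see Cornillon, Hengartner and Matzner-Løber 2008). The two regression results concern a single bandwidth. We know of no result that identifies kernels for which the residuals are ordered across bandwidths under every design.

In this note we show that no symmetric unimodal density, bounded and continuous at the origin, orders them, even up to a constant factor. The kernel must have a power tail no lighter than $1/|x|$. This boundary is attained, up to a constant factor, by $(1-e^{-|x|})/|x|$. There are also kernels that order the residuals exactly, for every sample and every polynomial degree.

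Section 2 proves the necessary condition. Section 3 constructs the kernels and gives their cost in the estimation of $\eta^2$. Section 4 concludes.

## 2 Monotonicity requires heavy tails

Let $\{(x_t,y_t)\}_{t=1}^n$ be a sample in $\Re^2$, with ties allowed, and fix an integer $p\ge0$. We put $\hat m_h(x)=\pi(x)$, where $\pi$ minimizes

$$\sum_{t=1}^n(y_t-\pi(x_t))^2K\left(\frac{x_t-x}{h}\right)$$

over polynomials of degree at most $p$. Multiplying $K$ by a positive constant has no effect, and we make the following assumption.

**A1.** $K:\Re\to[0,1]$ is symmetric, nonincreasing on $[0,\infty)$ and continuous at $0$, with $K(0)=1$ and $K(x)\to0$ as $x\to\infty$.

Since $K(0)>0$, the values $\hat m_h(x_t)$ are unique. We call $K$ *almost monotone* for degree $p$ if there is $\Lambda<\infty$ such that, for every sample of every size,

$$\hat\sigma^2(h')\le\Lambda\hat\sigma^2(h)\quad\text{whenever }0<h'<h. \tag{1}$$

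We call it *monotone* if $\Lambda=1$ is allowed. Monotonicity says that $\hat\eta^2(h)$ is always nonincreasing in $h$.

**Theorem 1** *Assume A1. If $K$ is almost monotone for some degree $p\ge0$, then $|x|^aK(x)\to c$ as $|x|\to\infty$, for some $0<a\le1$ and $0<c<\infty$.*

*Proof* Take $h=1$ and $h'=1/\lambda$, and write $\tilde K=K(\lambda\,\cdot)$. By replicating observations, (1) extends to samples with positive rational weights $\mu_t$. By continuity it extends to all positive weights. Steps 1–3 need (1) only for $1<\lambda\le2$.

*Step 1: reduction to degree zero.* Let $r_t$ and $\tilde r_t$ be the Nadaraya–Watson residuals of a weighted sample under $K$ and $\tilde K$, and let $I$ be a set of indices. Suppose that, for all $\xi$ in some open interval, $K(\xi-x_t)>0$ for every $t$ and $\tilde K(\xi-x_t)>0$ for $t\in I$. We claim that

$$\sum_{t\in I}\mu_t\tilde r_t^2\le\Lambda\sum_t\mu_tr_t^2. \tag{2}$$

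Choose distinct $\xi_1,\dots,\xi_p$ in the interval, none a design point, and let $P(x)=\prod_j(x-\xi_j)$. Form a new sample with response $P(x_t)y_t$ and weight $\mu_t/P(x_t)^2$ at $x_t$, and with response $0$ and weight $M$ at each $\xi_j$.

Let $\pi$ be a polynomial fitted at a point $x$ under $K$. Comparison with the zero polynomial shows that its local residual sum of squares stays bounded as $M\to\infty$. Test the normal equations against a polynomial that equals one at $\xi_j$ and zero at the other $\xi_i$. This gives $MK(\xi_j-x)\pi(\xi_j)=O(1)$. Taking $x=\xi_j$, we see that the added points contribute $O(1/M)$ to the residual sum of squares.

Taking $x=x_t$, we get $\pi=\vartheta P+O(1/M)$ for a scalar $\vartheta$. The normal equation for $P$ then shows that $\vartheta$ tends to the Nadaraya–Watson estimate of the original sample. Hence the weighted squared residual at $x_t$ tends to $\mu_tr_t^2$. The same argument applies to $\tilde K$ for $t\in I$, and (2) follows from (1).

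*Step 2: three points.* Let $0<x\le z$ with $K(z)>0$. Put $k_1=K(x)$, $k_2=K(z)$, $k_3=K(x+z)$, $\gamma_1=\tilde K(x)/k_1$ and $\gamma_2=\tilde K(z)/k_2$. Give the points $-x,0,z$ the responses $-1,0,1$ and the weights $1/k_1,\epsilon,1/k_2$. Under $K$ the residual at $0$ vanishes. Applying (2) with only this point in $I$ gives

$$\epsilon\left(\frac{\gamma_1-\gamma_2}{\epsilon+\gamma_1+\gamma_2}\right)^2\le\Lambda\left\{k_1\left(\epsilon k_1+\frac{2k_3}{k_2}\right)^2+k_2\left(\epsilon k_2+\frac{2k_3}{k_1}\right)^2\right\}. \tag{3}$$

If $K$ has support $[-R,R]$, take $\lambda=2$, $x=R/3$ and $z=3R/4$. Then $k_3=\gamma_2=0<\gamma_1$, and (3) fails as $\epsilon\to0$. So $K$ is positive everywhere, and (2) applies to all samples.

Now take $\epsilon=\gamma_1+\gamma_2\le2$ in (3). Since $k_3\le k_2\le k_1$,

$$\left(\sqrt{K(\lambda x)/K(x)}-\sqrt{K(\lambda z)/K(z)}\right)^2\le128\Lambda K(x),\qquad 0<x\le z. \tag{4}$$

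Thus $\gamma(\lambda)=\lim_{x\to\infty}K(\lambda x)/K(x)$ exists for $1<\lambda\le2$, and hence for all $\lambda>1$. It is multiplicative and nonincreasing, so either $\gamma\equiv0$ or $\gamma(\lambda)=\lambda^{-a}$ with $a\ge0$. In the first case (4) gives $K(\lambda x)\le128\Lambda K(x)^2$. Letting $\lambda\downarrow1$ at a large continuity point $x$ gives a contradiction.

If $a>0$, then $\sum_j\sqrt{K(2^j)}<\infty$. Moreover, (4) gives

$$\lambda^aK(\lambda x)/K(x)=1+O\big(\sqrt{K(x)}\big)$$

uniformly in $1\le\lambda\le2$. Multiplying these relations over dyadic scales shows that $x^aK(x)$ has a positive finite limit.

*Step 3: $a\le1$.* Suppose that $a>1$. Take $\lambda=2$ and put $D=\tilde K-2^{-a}K$. Then $|D|\le K$, $D=o(K)$ at infinity and $D(0)>0$. After rescaling the argument of $K$ we may assume that $D(1)>0$. Below, $\epsilon$ is small, the integer $L$ is large depending on $\epsilon$, and $C$ denotes constants independent of both.

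Give the points $0$ and $3L$ the weight $M=1/K(2L)$ and the responses $y_0=0$ and $y_{3L}=1$. Give each $i\in I=\{L,\dots,2L\}$ the weight $\mu_i=\epsilon\omega_i$, where $\omega\in\{1,2\}^I$. Choose the remaining responses to satisfy

$$\sum_jK(i-j)\mu_j(y_i-y_j)=0,\qquad i\in I, \tag{5}$$

where $j$ runs over all design points.

The total weight $M(K(i)+K(3L-i))$ of the two end points lies in $[1,C]$. By looking at a point where $|\delta_i|$ is largest, we see that any $\delta$ with $\delta_0=\delta_{3L}=0$ satisfies

$$\max_i|\delta_i|\le\max_{i\in I}\Big|\sum_jK(i-j)\mu_j(\delta_i-\delta_j)\Big|. \tag{6}$$

So (5) has a unique solution. It lies in $[0,1]$, because each $y_i$ is an average of the other responses.

Since $\sum_jK(j)<\infty$, $y_i$ is within $C\epsilon$ of $K(3L-i)/(K(i)+K(3L-i))$. As $K(2L)/K(L)\to2^{-a}$, we get $y_{2L}-y_L\ge1/C$. Therefore

$$\Gamma(\omega)=\sum_{i=L}^{2L-1}(y_{i+1}-y_i)^2\ge\frac1{CL}. \tag{7}$$

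Under $K$ only the end points have nonzero residuals, and these are at most $C/M$ in absolute value. Hence $\sum_t\mu_tr_t^2\le CL^{-a}$. By (5),

$$\Phi_i(\omega):=\sum_jD(i-j)\mu_j(y_i-y_j)=\tilde r_i\sum_j\tilde K(i-j)\mu_j .$$

The last sum is at most $C$, so (2) yields

$$\sum_{i\in I}\Phi_i(\omega)^2\le C\epsilon^{-1}L^{-a}. \tag{8}$$

Let $\omega^k$ be $\omega$ with its $k$th coordinate switched. Denote the new weights by $\mu_j^*$ and the new responses by $y_j+\delta_j$. Subtracting the two versions of (5) and applying (6) with the new weights gives

$$\max_j|\delta_j|\le\epsilon T_k,\qquad T_k=\max_{j\in I}K(j-k)|y_j-y_k|.$$

Since $|x|K(x)$ is bounded, $T_k$ is at most a constant times the Hardy–Littlewood maximal function of the increments of $(y_i)_{i\in I}$. Hence $\sum_kT_k^2\le C\Gamma(\omega)$.

For $k=i+1$,

$$\Phi_i(\omega^k)-\Phi_i(\omega)=\pm\epsilon D(1)(y_i-y_{i+1})+\sum_jD(i-j)\mu_j^*(\delta_i-\delta_j).$$

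Here $\sum_j|D(i-j)|\mu_j^*\le C\epsilon$, because the end points contribute $o(1)$ as $L\to\infty$. Consequently,

$$\epsilon D(1)|y_{i+1}-y_i|\le|\Phi_i(\omega^{i+1})|+|\Phi_i(\omega)|+C\epsilon^2T_{i+1}.$$

Square, sum over $i$ and average over $\omega$. Each map $\omega\mapsto\omega^k$ is a bijection, so by (8) the average $\bar\Gamma$ of $\Gamma$ satisfies

$$\epsilon^2\bar\Gamma\le C\epsilon^{-1}L^{-a}+C\epsilon^4\bar\Gamma.$$

For a small fixed $\epsilon$ this gives $\bar\Gamma=O(L^{-a})$, which contradicts (7).

*Step 4: $a>0$.* We now use (4) for all $\lambda>1$. If $a=0$, letting $z\to\infty$ and then $\lambda\to\infty$ gives $1\le128\Lambda K(x)$ for every $x$. This contradicts A1. □

For densities the failure occurs even between nearly equal bandwidths.

**Corollary 1** *Assume A1 and $\int K<\infty$. For every $p\ge0$, $\Lambda<\infty$ and $0<\delta<1$ there are a sample and bandwidths $(1-\delta)h<h'<h$ such that $\hat\sigma^2(h')>\Lambda\hat\sigma^2(h)$.*

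*Proof* Otherwise, by iteration, (1) holds with a larger constant whenever $h/h'\le2$. By Steps 1–3, either $K(2x)/K(x)\to1$, or $x^aK(x)$ has a positive limit for some $a\le1$. In neither case is $K$ integrable. □

The corollary covers the uniform, Epanechnikov, Gaussian, Laplace and Cauchy kernels.

## 3 Some monotone kernels

For $0<a\le1$ define

$$K_a(x)=a\int_0^1e^{-s|x|}s^{a-1}\,ds. \tag{9}$$

This kernel satisfies A1, $|x|^aK_a(x)$ increases to a finite limit, and $K_1(x)=(1-e^{-|x|})/|x|$.

Through Sect. 3.2 we write $K=K_a$, $N(x)=e^{-|x|}$, $k=a/(1+a)$ and $\theta=1-k/2$. The letter $C$ denotes constants that depend only on $a$. From (9) and the log-convexity of $K$ on $(0,\infty)$,

$$N\le K,\qquad|xK'|=a(K-N),\qquad|K'|\le kK. \tag{10}$$

Lemma 1 contains four inequalities that do not involve the sample. Lemma 2 will apply them once at each observation. Let $c$ be a signed measure with finite support. Let $f$ be bounded and Lipschitz, with $f(0)=0$ and $f'\in L^2$. Define

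$$u=N*c,\qquad w=K*(Kc),$$

$$\mathcal E(c)=\int Ku\,dc,\qquad H(f)=\int f'(Kf)',\qquad\|f'\|_K^2=\int Kf'^2 .$$

**Lemma 1**

*(a) $\int K(u^2+u'^2)\le2\mathcal E(c)/\theta$ and $|\int Nf\,dc|\le\|f'\|_K(\mathcal E(c)/\theta)^{1/2}$.*

*(b) $H(f)\ge(1-2a)\|f'\|_K^2$, and*

$$2H(f)\ge\int\{(1-a)K+aN\}f'^2+\int|xK'|\,(f'-f/x)^2. \tag{11}$$

*(c) If $a<1$, then $\int w'^2/K\le2(k^2+b^2)\mathcal E(c)/\theta$, where*

$$b=\frac{\pi a}2+\frac{9a^2}{2(1-a^2)}.$$

*(d) For every $a\le1$, $|\int f'w'|\le C(H(f)\mathcal E(c))^{1/2}$.*

*Proof* (a) Since $u-u''=2c$, integration by parts gives

$$2\mathcal E(c)=\int\{K(u^2+u'^2)+K'uu'\}.$$

The first claim follows from (10). Next,

$$\int Nf\,dc=\frac12\int f'(Nu'-N'u),$$

as is checked directly when $c$ is a point mass. The second claim follows from $|N'|=N\le K$ and the Cauchy–Schwarz inequality.

(b) It suffices to work on $(0,\infty)$. Hardy's inequality holds on every interval $(0,R)$, and $K$ is a mixture of indicators of such intervals. Hence $\int K(f/x)^2\le4\int Kf'^2$. With $|K'|\le aK/x$ this proves the first claim.

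For the second, write $f(x)=\int_0^xf'$ and use $\int_s^\infty|K'|=K(s)$ to obtain the identity

$$2\int_0^\infty f'(Kf)'=\int_0^\infty(K-x|K'|)f'^2+\int_0^\infty|K'(x)|\int_0^x(f'(x)-f'(s))^2\,ds\,dx .$$

Now apply (10), and Jensen's inequality to the inner integral.

(c) Let $v=N*(Kc)$. Then $\mathcal E(c)=\int(v/K)\,d(Kc)$, and the argument in (a), with $1/K$ in place of $K$, gives

$$\int(v^2+v'^2)/K\le2\mathcal E(c)/\theta. \tag{12}$$

The Fourier transform of $e^{-s|x|}$ is $2s/(s^2+\xi^2)$. It follows that

$$w=kv+P*v,\qquad P(x)=\frac a2\int_0^1(1-s^2)e^{-s|x|}s^{a-1}\,ds. \tag{13}$$

We have $|P'(x)|\le a/(2|x|)$, and the Fourier transform of $P'$ is bounded by $a\int_0^1|\xi|(s^2+\xi^2)^{-1}ds\le\pi a/2$.

To insert the weight we follow Stein (1957). With $\bar v=v/\sqrt K$,

$$\frac{(P'*v)(x)}{\sqrt{K(x)}}=(P'*\bar v)(x)+\int P'(x-t)\left(\sqrt{K(t)/K(x)}-1\right)\bar v(t)\,dt .$$

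The ratio $K(t)/K(x)$ lies between $1$ and $|x/t|^a$. So the last operator is dominated by one whose kernel is homogeneous of degree $-1$. By Minkowski's inequality its norm on $L^2$ is at most

$$\frac a2\int_\Re\frac{\big||t|^{-a/2}-1\big|}{|1-t|\,|t|^{1/2}}\,dt=a\int_0^1\frac{t^{-a/2}-t^{a/2}}{(1-t^2)t^{1/2}}\,dt=\sum_{j\ge0}\frac{4a^2}{(4j+1)^2-a^2}\le\frac{9a^2}{2(1-a^2)}.$$

Hence $\int(P'*v)^2/K\le b^2\int v^2/K$. Now (12) and (13) give (c).

(d) For $a<1$, combine (c) with $\|f'\|_K^2\le2H(f)/(1-a)$, which follows from (11).

Let $a=1$. Then $K$ is comparable to $(1+|x|)^{-1}$, $0\le P\le K$ and $|P'|\le C(1+|x|)^{-2}$. In particular, $|P'|*K\le CK$. By the Cauchy–Schwarz inequality,

$$(P'*v)^2\le CK\cdot\{|P'|*(v^2/K)\},\qquad(P*v)^2\le(K^2*K)\int v^2/K .$$

Since $K\in L^2$, we have $\int K\cdot(K^2*K)<\infty$. So (12), (13) and the Sobolev inequality on $[1,2]$ give

$$\int w'^2/K+\int Kw^2+w(1)^2\le C\mathcal E(c). \tag{14}$$

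Put $\psi=f'-f/x=x(f/x)'$. By (11),

$$f(1)^2+\int_0^1f'^2+\int_1^\infty K\psi^2\le CH(f).$$

Integration by parts yields

$$\int_0^\infty f'w'=\int_0^1f'w'-f(1)w(1)+\int_1^\infty\psi\,(w'-w/x).$$

By (14), each term is at most $C(H(f)\mathcal E(c))^{1/2}$ in absolute value. The negative half-line is treated in the same way. □

We now introduce the sample. If it has fewer than $p+1$ distinct design points, the fitted values are the group means for every $h$ and there is nothing to prove. Otherwise let $z_t=(1,x_t,\dots,x_t^p)^\top$. For $\lambda\ge1$, write

$$\lambda^aK(\lambda x)=K(x)+J(x),\qquad J(x)=a\int_1^\lambda e^{-s|x|}s^{a-1}\,ds,$$

$$G_\lambda(x)=\sum_t(K+J)(x-x_t)z_tz_t^\top,\qquad q^\lambda_{it}=z_i^\top G_\lambda(x_i)^{-1}z_t .$$

These weights have the reproducing property

$$\sum_t(K+J)(x_i-x_t)\,q^\lambda_{it}z_t=z_i. \tag{15}$$

Let $\beta(x)$ be the vector of local coefficients for $h=1$, and let $r_t=y_t-z_t^\top\beta(x_t)$. Define

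$$f_t(x)=z_t^\top(\beta(x_t+x)-\beta(x_t)),\qquad c_t=\sum_ir_iq^1_{it}\,\delta_{x_i-x_t},$$

where $\delta_x$ is a unit mass at $x$. The vector $\beta(x)$ is a smooth function of the ratios $K(x-x_t)/K(x)$. These ratios stay in a compact subset of $(0,\infty)$ and have derivatives $O((1+|x|)^{-1})$. So Lemma 1 applies to each pair $(c_t,f_t)$. Let $u_t$ and $w_t$ be the associated functions, and put

$$\mathbf E=\sum_t\mathcal E(c_t),\qquad\mathbf H=\sum_tH(f_t).$$

**Lemma 2** *For every sample with at least $p+1$ distinct design points,*

$$\hat m_{1/\lambda}(x_i)-\hat m_1(x_i)=\sum_tJ(x_i-x_t)\,q^\lambda_{it}\{r_t-f_t(x_i-x_t)\}, \tag{16}$$

$$\mathbf E=\sum_{i,t}N(x_i-x_t)q^1_{it}r_ir_t=\sum_tr_tu_t(0),\qquad\mathbf H=\sum_t\int f_t'w_t'. \tag{17}$$

*Proof* Since $y_t-z_t^\top\beta(x)=r_t-f_t(x-x_t)$, the normal equations for $h=1$ are

$$\sum_tK(x-x_t)z_t\{r_t-f_t(x-x_t)\}=0,\qquad x\in\Re. \tag{18}$$

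Subtracting them from the normal equations for $K+J$ gives (16).

By (15), $\sum_tK(x_j-x_t)q^1_{jt}q^1_{it}=q^1_{ij}$, which proves the formulas for $\mathbf E$. Again by (15),

$$\sum_tz_tw_t(x-x_t)=\sum_iK(x-x_i)z_ir_i.$$

Thus (18) becomes $\sum_tz_t\,(Kf_t-w_t)(x-x_t)=0$. Differentiate in $x$, take the inner product with $\beta'(x)$ and integrate. Since $z_t^\top\beta'(x)=f_t'(x-x_t)$, this proves the formula for $\mathbf H$. □

### 3.1 Exact monotonicity

**Theorem 2** *If $0<a\le1/6$, then $K_a$ is monotone for every degree $p\ge0$. That is, $\hat\sigma^2(h)$ is nondecreasing in $h$ for every sample.*

*Proof* By rescaling the design, it suffices to check the derivative at $h=1$. From (16) and (17),

$$\frac{d}{d\lambda}\Big|_{\lambda=1}n\hat\sigma^2(1/\lambda)=-2a\Big(\mathbf E-\sum_t\int Nf_t\,dc_t\Big). \tag{19}$$

Let $F^2=\sum_t\|f_t'\|_K^2$. By (17) and parts (b) and (c) of Lemma 1,

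$$(1-2a)F^2\le\mathbf H\le F\{2(k^2+b^2)\mathbf E/\theta\}^{1/2}.$$

Part (a) then gives

$$\Big|\sum_t\int Nf_t\,dc_t\Big|\le F(\mathbf E/\theta)^{1/2}\le\frac{\sqrt{2(k^2+b^2)}}{(1-2a)\theta}\,\mathbf E .$$

For $a\le1/6$ we have $k\le1/7$, $b<2/5$ and $(1-2a)\theta\ge13/21$. The coefficient of $\mathbf E$ is therefore below $0.98$. Since $\mathbf E\ge0$, the derivative in (19) is nonpositive. □

### 3.2 Monotonicity up to a constant

The next theorem shows that the range of exponents in Theorem 1 cannot be reduced.

**Theorem 3** *For every $0<a\le1$ and $p\ge0$, the kernel $K_a$ is almost monotone, with a constant $\Lambda$ that depends only on $a$ and $p$.*

*Proof* Take $h=1$ and $h'=1/\lambda$, and let $\|\cdot\|$ be the Euclidean norm. By (17) and Lemma 1(d), $\mathbf H\le C\mathbf E$. By Lemma 1(a) and the Sobolev inequality, $u_t(0)^2\le C\mathcal E(c_t)$, so (17) gives $\mathbf E\le C\|r\|\mathbf E^{1/2}$. Together with (11), these bounds yield

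$$\sum_t\int Nf_t'^2\le2\mathbf H\le C\|r\|^2. \tag{20}$$

Write the right side of (16) as $(Tr)_i-B_i$, where $T_{it}=J(x_i-x_t)q^\lambda_{it}$. We bound the two terms uniformly in $\lambda$.

*The term $Tr$.* We first show that, for a signed measure $c$ with finite support,

$$\Big(\int J\,dc\Big)^2\le2\int J\cdot(J*c)\,dc. \tag{21}$$

This is a weighted positivity inequality of the kind studied by Eilertsen (2000). The Fourier transform $\hat J(\xi)=2a\int_1^\lambda s^a(s^2+\xi^2)^{-1}ds$ is a Stieltjes function of $\xi^2$. The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling, Song and Vondraček 2012, Theorem 7.3). Hence the inverse of convolution with $J$ has the form

$$\mathcal L=\alpha_0-\alpha_1\partial^2+\int_0^\infty(1-e^{\tau\partial^2})\,\Pi(d\tau),\qquad\alpha_0,\alpha_1\ge0,\quad\Pi\ge0 .$$

Each of the three terms satisfies the pointwise inequality $\mathcal L(U^2)\le2U\mathcal LU$. If $c$ has a smooth compactly supported density, take $U=J*c$ and integrate this inequality against $J$. Since $\int J\mathcal L(U^2)=U(0)^2$, we get (21). Mollification extends it to point masses.

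For $s\ge1$ and $u=e^{-s|\cdot|}*c$, (10) gives

$$2s\int Ku\,dc=\int\{K(s^2u^2+u'^2)+K'uu'\}\ge0.$$

So $\int K\cdot(J*c)\,dc\ge0$, and the first factor $J$ on the right of (21) may be replaced by $K+J$.

For $\alpha\in\Re^n$, apply the resulting inequality to $c=\sum_i\alpha_iq^\lambda_{it}\delta_{x_i-x_t}$ and sum over $t$. By (15),

$$\|T^\top\alpha\|^2\le2\alpha^\top T\alpha\le2\|\alpha\|\,\|T^\top\alpha\|.$$

Therefore $\|Tr\|\le2\|r\|$.

*The term $B$.* By the Cauchy–Schwarz inequality and (15),

$$B_i^2\le q^\lambda_{ii}\sum_tJ(x_i-x_t)f_t(x_i-x_t)^2.$$

Since $a\le1$, we have $|x|J(x)\le e^{-|x|}$, and so $J(x)f_t(x)^2\le e^{-|x|}\big|\int_0^xf_t'^2\big|$.

If $x_i$ lies in an interval $I$ of length one, then $G_\lambda(x_i)\ge K(1)\sum_{x_t\in I}z_tz_t^\top$ as quadratic forms. Hence $K(1)q^\lambda_{ii}$ is at most the leverage of observation $i$ in the ordinary polynomial regression on $I$. It follows that $\sum_{x_i\in I}q^\lambda_{ii}\le(p+1)/K(1)$. Summing over unit intervals,

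$$\sum_{i:\,|x_i-x_t|\ge|x|}q^\lambda_{ii}e^{-|x_i-x_t|}\le C(p+1)N(x).$$

By Fubini's theorem and (20),

$$\|B\|^2\le C(p+1)\sum_t\int Nf_t'^2\le C(p+1)\|r\|^2.$$

The residual vector at $h'$ is $r-Tr+B$, so (1) holds with $\Lambda=C(p+1)$. □

### 3.3 The cost in estimating the R² measure

We return to the local linear estimator, $p=1$, under the following conditions.

**A2.** The pairs $(x_t,y_t)$ are i.i.d. with $y_t=m(x_t)+\varepsilon_t$ and $V(y_t)>0$. (1) $E(\varepsilon_t|x_t)=0$, $E(\varepsilon_t^2|x_t)$ is bounded and $E(\varepsilon_t^4)<\infty$. (2) $x_t$ has a continuous positive density $g$ on $[0,1]$, and $m$ is Lipschitz. (3) $h_n\to0$ and $nh_n^3\to\infty$.

For $0<a\le1$ define

$$S_j(x)=\int_0^1\frac{(t-x)^j}{|t-x|^a}g(t)\,dt,\qquad M_j(x)=\int_0^1\frac{(t-x)^j(m(t)-m(x))}{|t-x|^a}g(t)\,dt .$$

If $a<1$, put $\ell_n=1$ and $\Delta=S_0S_2-S_1^2$. If $a=1$, put $\ell_n=\log(1/h_n)$ and $\Delta=2gS_2$. In both cases let $\mathcal B=(S_2M_0-S_1M_1)/\Delta$.

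**Theorem 4** *Assume A1 and A2, let $p=1$, and suppose that $|x|^aK(x)\to c\in(0,\infty)$ with $0<a\le1$. Then*

$$\ell_n^2\big(\eta^2-\hat\eta^2(h_n)\big)\xrightarrow{p}\frac{E(\mathcal B^2(x_t))}{V(y_t)}.$$

*The limit is positive when $m(x)=x^2$.*

*Proof* Use the weights $W_n(s)=K(s/h_n)/(ch_n^a)$. For $s\ne0$ they tend to $|s|^{-a}$, and they are bounded by a constant times $\min(|s|^{-a},h_n^{-a})$. Let $\hat S_j$ and $\hat M_j$ be the sample versions of $S_j$ and $M_j$ with these weights.

Their summands have total variation $O(1/h_n)$ on $[0,1]$. Integration by parts against the empirical distribution function shows that they differ from their means by $O_p(n^{-1/2}h_n^{-1})=o_p(1)$, uniformly in $x$. The means converge uniformly to $S_j$ and $M_j$, except for $\hat S_0$ when $a=1$. In that case the mean is uniformly of exact order $\ell_n$, and it is asymptotic to $2g(x)\ell_n$ uniformly on compact subsets of $(0,1)$.

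The conditional bias of the estimator is

$$b_n=\frac{\hat S_2\hat M_0-\hat S_1\hat M_1}{\hat S_0\hat S_2-\hat S_1^2}.$$

Thus $\sup_x\ell_n|b_n(x)|=O_p(1)$, and $\ell_nb_n\xrightarrow{p}\mathcal B$ uniformly on compact subsets of $(0,1)$.

With probability tending to one, the weight of $y_t$ in $\hat m_{h_n}(x)$ is at most a constant times $W_n(x_t-x)/(n\ell_n)$ in absolute value. The conditional variance is therefore $O_p((nh_n)^{-1})$, uniformly in $x$. Expanding the squared residuals gives

$$\hat\sigma^2(h_n)=\frac1n\sum_t\varepsilon_t^2+\frac1n\sum_tb_n^2(x_t)+O_p((nh_n)^{-1/2}).$$

By A2(3) the remainder is $o_p(\ell_n^{-2})$. The first average and the sample variance of $y_t$ are $\sqrt n$ consistent, and the limit follows.

If $m(x)=x^2$, the numerator of $\mathcal B$ is $S_2^2-S_1S_3$. It is positive near a zero of $S_1$, which exists because $S_1(0)>0>S_1(1)$. □

By Theorem 1, this result applies to every almost monotone kernel satisfying A1. Under A2, such a kernel estimates $\eta^2$ consistently for all Lipschitz $m$ exactly when $a=1$. None retains the $\sqrt n$ asymptotic normality of Martins-Filho and Yao (2006, Theorem 4) with a centering term of order $o_p(h_n^2)$. The boundary tail $1/|x|$ is also that of the Hilbert kernel of Devroye, Györfi and Krzyżak (1998), whose estimator has no bandwidth and interpolates the data.

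## 4 Conclusion

For kernels satisfying A1, we have determined the tail exponents for which the residual variance can be monotone in the bandwidth up to a constant factor. They are exactly $0<a\le1$, whatever the polynomial degree. This excludes all densities in the class, and it is incompatible with $\sqrt n$ estimation of the nonparametric R² under A2.

Exactly monotone kernels exist for $0<a\le1/6$. We have not determined whether they exist for $1/6<a\le1$. The most interesting remaining case is $(1-e^{-|x|})/|x|$, the only kernel in our family that gives a consistent R².
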